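# Conditionally Tight Bounds for Combinatorial Voter Control with Small Bundles and Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, an agent adds or deletes at most $k$ bundles of voters to make a candidate win (*constructive* control) or lose (*destructive* control) a Plurality election. For symmetric bundles of size at most three, Kellerhals et al. gave an $O(n^5)$-time algorithm for $n$ voters and two candidates. With many candidates, constructive control is NP-hard. We study how the running time depends on the number $m$ of candidates.

If the bundle size and the treewidth of the bundling graph are bounded, then constructive control can be decided in $\tilde O(n^{m-1})$ time for each fixed $m\ge2$, and destructive control in $\tilde O(mn)$ time. For each $m\ge3$, the exponent $m-1$ is optimal even for symmetric bundles of size at most four on forests, unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. On these instances, constructive control is also W[SAT]-hard with respect to $m$. For adding voters, the exponent is optimal even on a single path, under the analogous hypothesis for CNF formulas of unbounded width.

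## 1 Introduction

Bartholdi et al. [4] asked how hard it is to change the winner of an election by adding or deleting voters. In the combinatorial version of Bulteau et al. [9], each selected voter brings along a bundle of other voters, and bundles may overlap. This makes the Plurality rule hard to control even with two candidates.

Kellerhals et al. [14] identified a tractable case. If the bundles are symmetric and have at most three voters, then the bundling graph consists of paths and cycles. Two-candidate control then takes $O(n^5)$ time, and destructive control with $m$ candidates takes $O(mn^5)$ time. Constructive control remains NP-hard when $m$ is unbounded. They also proposed studying the solution size, the bundle size, the number of candidates and the treewidth as a combined parameter.

We ask how far these positive results can be pushed. The exponent five drops to one, and the algorithm extends to all bundling graphs of bounded treewidth with bundles of bounded size. In constructive control, each further candidate then costs one factor of $n$. Our main result is that, under a satisfiability hypothesis, none of these factors can be saved.

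**Related Work.** The closest results are those of [9,14]. Their hardness proofs for symmetric bundles of size three use one candidate per clause, so they give no bound for fixed $m$ and no hardness for the parameter $m$. Our path gadgets develop their idea of a cycle with two optimal coverings.

For bounded treewidth, standard dynamic programming with the fast Fourier transform takes $\tilde O(n^m)$ time. We save the last factor by using near-convexity to obtain small sumsets, as Bringmann and Cassis [8] do in two dimensions. Grandoni et al. [11] previously used a measure-splitting theorem to patch together two solutions under several budgets.

Our lower bounds enforce consistency by Behrend's sum-of-squares argument [5], as do the reductions of Abboud et al. [1,3]. The use of formula satisfiability as a source of fine-grained hardness follows [2]. The Exponential Time Hypothesis and the fixed-width Strong ETH were recently refuted (see [15,16]), and we use neither.

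**Paper Outline.** Section 2 fixes notation. Section 3 states our results and sets up the reductions. Section 4 gives the algorithm. Sections 5 and 6 prove the lower bounds for forests and for paths. Section 7 lists open questions.

## 2 Preliminaries

The notation $\tilde O$ hides factors polylogarithmic in $n$. Vectors are compared coordinatewise. For a numerical or vector-valued function $f$ on voters, we write $f(Y)=\sum_{v\in Y}f(v)$.

**Elections.** There is a set $C$ of $m$ candidates, consisting of a distinguished candidate $p$ and her *rivals*. A *$c$-voter* is a voter whose favorite is $c$, and $s_c(Y)$ is the number of $c$-voters in $Y$. Candidate $c$ *wins* $(C,Y)$ if no candidate has a score above $s_c(Y)$.

**Bundling Functions and Graphs.** A *bundling function* on a voter set $X$ is a map $\kappa\colon X\to2^X$ with $x\in\kappa(x)$. A set $S\subseteq X$ of *leaders* *covers* the voters in $\kappa(S)=\bigcup_{x\in S}\kappa(x)$. Let $b=\max_x|\kappa(x)|$.

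The undirected *bundling graph* joins distinct voters $x,v$ whenever $v\in\kappa(x)$. Its treewidth is $\omega$. The function $\kappa$ is *symmetric* if $v\in\kappa(x)$ implies $x\in\kappa(v)$. In that case the bundles are the closed neighborhoods in the graph.

**Complexity Assumptions.** The class W[SAT] contains every W[$t$]. Deciding whether a Boolean formula has a satisfying assignment with exactly $q$ true variables is W[SAT]-complete for the parameter $q$. Hitting Set is W[2]-complete for the solution size [10]. Our running-time bounds use the following hypotheses.

- **Formula hypothesis.** For no $\delta>0$ can satisfiability of $\{\wedge,\vee,\neg\}$-formulas with $N$ variables and size $s$ be decided in $2^{(1-\delta)N}s^{O(1)}$ time.
- **CNF hypothesis.** The same holds for CNF formulas with clauses of unbounded width.

The second implies the first. Kundu et al. [15] call the second "Weak SETH" and list it among the hypotheses not known to be ruled out.

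## 3 Central Problem

We use the problems of [14].

> **C-Cons-Add** (resp. **C-Cons-Del**)
>
> **Input:** An election $(C,V)$, a candidate $p$, a budget $k$, and a bundling function $\kappa$ on a set $X$ of unregistered voters (resp. on $X=V$).
>
> **Question:** Is there a set $S\subseteq X$ with $|S|\le k$ such that $p$ wins $(C,V\cup\kappa(S))$ (resp. $(C,V\setminus\kappa(S))$)?

In C-Des-Add and C-Des-Del, the goal is that $p$ does not win. C-Cons-Add-Unlim is C-Cons-Add without a budget. We put $n=|V\cup X|$ and assume $1\le k\le n$.

**Our Contributions.** We prove the following theorems, which Table 1 summarizes.

**Theorem 1.** *Fix $b$ and $\omega$. The bundling function need not be symmetric.*

1. *For each fixed $m\ge2$, C-Cons-Add and C-Cons-Del can be decided in $\tilde O(nk^{m-2})$ time, and hence in $\tilde O(n^{m-1})$ time.*
2. *C-Des-Add and C-Des-Del can be decided in $\tilde O(mn)$ time.*
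3. *For each fixed $m\ge3$, C-Cons-Add-Unlim can be decided in $\tilde O(n^{m-2})$ time.*

**Theorem 2.** *Let $\kappa$ be symmetric with $b\le4$, and let the bundling graph be a forest. Then C-Cons-Add and C-Cons-Del are W[SAT]-hard with respect to $m$. Under the formula hypothesis, neither can be decided in $O(n^{m-1-\varepsilon})$ time for any fixed $m\ge3$ and $\varepsilon>0$.*

**Theorem 3.** *Let $\kappa$ be symmetric, and let the bundling graph be a single path, so that $b\le3$. Then C-Cons-Add and C-Cons-Add-Unlim are NP-hard, and they are W[2]-hard with respect to $m$. Under the CNF hypothesis, for every $\varepsilon>0$:*

1. *C-Cons-Add cannot be decided in $O(n^{m-1-\varepsilon})$ time for any fixed $m\ge3$;*
2. *C-Cons-Add-Unlim cannot be decided in $O(n^{m-2-\varepsilon})$ time for any fixed $m\ge4$.*

**Table 1.** Exponents of $n$ for fixed $m$, $b$ and $\omega$. All lower bounds hold for symmetric bundles.

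| Problem | Upper bound | Lower bound | Hard instances | Hypothesis |
|---|---|---|---|---|
| C-Des-Add, C-Des-Del | $1$ | | | |
| C-Cons-Add, C-Cons-Del | $m-1$ | $m-1$ | forests, $b\le4$ | formula |
| C-Cons-Add | $m-1$ | $m-1$ | one path | CNF |
| C-Cons-Add-Unlim | $m-2$ | $m-2$ | one path | CNF |
| C-Cons-Del (Proposition 2) | $m-1$ | $m-4$ | disjoint paths | CNF |

In particular, $k$ cannot be dropped from the parameter $(k,b,m,\omega)$ proposed in [14] while retaining fixed-parameter tractability, unless FPT = W[SAT].

**A common form for the variants.** The *profile* $\pi(S)\in\mathbb Z^m$ of $S\subseteq X$ has a *counting coordinate* $\pi_0(S)=|S|$ and, for each rival $c$, a coordinate
$$\pi_c(S)=\pm\big(s_c(\kappa(S))-s_p(\kappa(S))\big).$$
The sign is plus for adding and minus for deleting. Each covered voter $v$ thus contributes a fixed vector $u(v)$, with entries in $\{-1,0,1\}$ and counting coordinate zero.

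Put $t_0=k$ and $t_c=s_p(V)-s_c(V)$. Constructive control asks whether $\pi(S)\le t$ for some $S$. For the unlimited variant, we omit the counting coordinate. Destructive control asks whether, for some rival $c$, there is a set $S$ with $(\pi_0(S),-\pi_c(S))\le(k,-t_c-1)$.

**A common source of hardness.** An *expression* $E$ of dimension $d$ is a binary tree with $|E|$ nodes. Each leaf carries the zero vector or a unit vector of $\mathbb N^d$, and each inner node carries $\cup$ or $+$. Evaluating leaves as singletons and $+$ as the sumset gives a set $\operatorname{val}(E)\subseteq\mathbb N^d$.

**Expression Membership** asks whether a given vector $\tau$ belongs to $\operatorname{val}(E)$. This is a unary, multidimensional form of a problem of Stockmeyer and Meyer [17]. We may assume $\|\tau\|_1\le|E|$. A vector $a\in\mathbb N^d$ abbreviates a sum of leaves, of size $O(1+\|a\|_1)$. An expression is *flat* if it is a sum of unions of vectors.

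**Proposition 1.** *Expression Membership is W[SAT]-hard with respect to $d$. For flat expressions it is NP-hard, and W[2]-hard with respect to $d$. An $O(|E|^{d-\varepsilon})$-time algorithm for some fixed $d\ge2$ and $\varepsilon>0$ refutes the formula hypothesis. Such an algorithm for flat expressions refutes the CNF hypothesis.*

The proof is in the Appendix.

An *encoding* of $E$ consists of a voter set $X$ with a bundling function, a vector $\lambda$ that is positive in every profile coordinate, an integer vector $z$, and an integer matrix $M$ with $d$ linearly independent columns. We require:

- **(E1)** $\lambda^{\mathsf T}M=0$.
- **(E2)** The profiles minimizing $\lambda\cdot\pi(S)$ are exactly the vectors $z+Ma$ with $a\in\operatorname{val}(E)$.
- **(E3)** In the deleting variant, $\lambda_0>\lambda_c$ for every rival $c$.

In all our encodings, $|X|$ and $\|z\|_\infty$ are $O(|E|)$ and the entries of $M$ are $O(1)$. They can be built in polynomial time, and in near-linear time for fixed $m$.

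**Lemma 1.** *Such an encoding and a vector $\tau$ yield a constructive control instance with $O(m|E|)$ voters that is a yes-instance if and only if $\tau\in\operatorname{val}(E)$. Its bundling graph is that of the encoding, with additional isolated vertices in the deleting variant.*

*Proof.* Put $t=z+M\tau$. Choose a sufficiently large score $O(|E|)$ for $p$, and introduce registered voters so that $s_p(V)-s_c(V)=t_c$ for all rivals $c$. If there is a budget, set $k=t_0$. (Budgets below one give trivial instances, and budgets above $n$ can be capped.) In the deleting variant, give the new voters singleton bundles. By (E3), selecting one of them strictly increases $\lambda\cdot\pi$, so (E2) remains true.

By (E1) and (E2), $\lambda\cdot t$ is the minimum of $\lambda\cdot\pi$. Since $\lambda$ is positive, $\pi(S)\le t$ forces $\pi(S)=t$. By (E2) and the injectivity of $M$, the vector $t$ is a profile exactly when $\tau\in\operatorname{val}(E)$. ∎

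## 4 Controlling Voters with Small Bundles and Bounded Treewidth

We decide whether $\pi(S)\le t$ for some $S$, where profiles have a fixed dimension $D\ge2$. Constants in this section depend on $D$, $b$ and $\omega$. The set of profiles turns out to be almost convex. So either the answer is yes for geometric reasons, or all solutions lie close to one hyperplane.

For $U\subseteq X$, let $B(U)=\kappa(U)\cap\kappa(X\setminus U)$. Note that $B(U\cup U')\subseteq B(U)\cup B(U')$. The *state* of $S\subseteq U$ is $\kappa(S)\cap B(U)$.

Let $U_1,U_2$ be disjoint, and let $S_i\subseteq U_i$ have state $\sigma_i$. Then $S_1\cup S_2$ has state $(\sigma_1\cup\sigma_2)\cap B(U_1\cup U_2)$. Moreover, $\kappa(S_1)\cap\kappa(S_2)=\sigma_1\cap\sigma_2$, so
$$\pi(S_1\cup S_2)=\pi(S_1)+\pi(S_2)-u(\sigma_1\cap\sigma_2).\tag{1}$$

**Lemma 2.** *In $\tilde O(n)$ time, one can compute a binary tree of depth $O(\log n)$ with leaf set $X$ such that the set $U$ of leaves below any node satisfies $|B(U)|=O(1)$.*

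*Proof.* For fixed $\omega$, a rooted binary tree decomposition of width at most $3\omega+2$ and depth $O(\log n)$ can be computed in linear time [6,7]. Assign each voter to the topmost node whose bag contains it.

Consider a node with bag $Z$, and let $U$ be the set of voters assigned to its subtree. If an edge joins a voter in $U$ to a voter $y\notin U$, then $y$ occurs both inside and outside the subtree, so $y\in Z$. Now let $v\in B(U)$. If $v\notin U$, then $v$ has a neighbor in $U$, so $v\in Z$. If $v\in U$, then $v\in\kappa(y)$ for some $y\notin U$, and $y\in Z$. Hence $B(U)\subseteq\kappa(Z)$.

The set $U$ is the disjoint union of the sets of at most two children and at most $3\omega+3$ singletons. Merge the nonempty ones among these one at a time. Every intermediate set $U'$ has $|B(U')|=O(1)$, and the depth grows by a constant factor. ∎

We identify the nodes of this tree with their leaf sets. Let $A=\{\pi(S):S\subseteq X\}$.

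**Lemma 3.** *There is an explicit integer $\Delta=O(\log n)$ such that every point of $\operatorname{conv}A$ is within $\ell_\infty$-distance $\Delta$ of $A$.*

*Proof.* Let $X_i$ consist of the first $i$ leaves from the left. It is a union of $O(\log n)$ nodes, so $|B(X_i)|\le\gamma$ for some explicit $\gamma=O(\log n)$. Put $F_S(i)=\pi(S\cap X_i)$, and extend $F_S$ piecewise linearly to $[0,|X|]$. Its slopes have norm at most $b$.

For integers $i\le j$, the increment $F_S(j)-F_S(i)$ differs from $\pi(S\cap(X_j\setminus X_i))$ only by contributions of voters in $B(X_i)$. Thus, if two sets agree on $X_j\setminus X_i$, then their increments over $[i,j]$ differ by at most $2\gamma$.

The Hobby–Rice theorem [13] states that, for any $D$ integrable functions on an interval, one can cut the interval into $D+1$ possibly empty parts so that the odd-numbered parts carry half of each integral. Given $S,T\subseteq X$, apply it to the derivative of $F_S-F_T$. The increments of $F_S$ on the odd parts and of $F_T$ on the even parts then sum to $(\pi(S)+\pi(T))/2$.

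Rounding the cuts down changes this sum by at most $2Db$. Let $H$ agree with $S$ on the rounded odd parts and with $T$ on the others. Then
$$\Big\|\pi(H)-\tfrac12\big(\pi(S)+\pi(T)\big)\Big\|_\infty\le\delta:=2Db+2(D+1)\gamma.$$

Let $g$ be the distance to $A$. It follows that $g(\frac{x+y}2)\le\frac{g(x)+g(y)}2+\delta$ for all points $x,y$. Let $g^*$ be the maximum of $g$ on a segment $[x,y]$. A maximizer is the midpoint of its nearer endpoint and another point of the segment, so
$$g^*\le\tfrac12\big(\max\{g(x),g(y)\}+g^*\big)+\delta.$$
Hence $g^*\le\max\{g(x),g(y)\}+2\delta$. By induction, $g\le2j\delta$ on convex combinations of $j+1$ profiles. By Carathéodory's theorem, $\Delta=2D\delta$ suffices. ∎

*Proof of Theorem 1.* For a vector $\lambda$, let $\mu(U,\sigma)$ be the minimum of $\lambda\cdot\pi(S)$ over the sets $S\subseteq U$ with state $\sigma$. Each node has $O(1)$ states. By (1), all these minima and a minimizing profile at the root can be computed with $O(n)$ arithmetic operations.

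*Finding a hyperplane.* This gives a linear optimization oracle for $K=\operatorname{conv}A+\mathbb R_{\ge0}^D$, whose vertices have $O(\log n)$ bits. For rational polyhedra, separation reduces to optimization in time polynomial in the dimension and in the bit lengths of the vertices, extreme rays and query point [12, Theorem 6.4.9]. So in $\tilde O(n)$ time we can test whether $t-\Delta\mathbf 1\in K$, and obtain a separating hyperplane if not.

If $t-\Delta\mathbf 1\in K$, then Lemma 3 gives a profile that is at most $t$, and we answer yes. Otherwise we obtain $\lambda\ne0$, of polylogarithmic bit length, with $\lambda\cdot(t-\Delta\mathbf 1)<\lambda\cdot x$ for all $x\in K$. Necessarily $\lambda\ge0$. Scale $\lambda$ so that its largest entry is $\lambda_{i^*}=1$.

Define the *excess* of a set $S\subseteq U$ with state $\sigma$ as $\lambda\cdot\pi(S)-\mu(U,\sigma)$. Every solution has excess at most $D\Delta$ at the root. Restricting a set to a child cannot increase its excess. Indeed, replacing the restriction by a minimizer with the same state preserves the state at the parent, and by (1) it lowers $\lambda\cdot\pi$ by the excess of the restriction.

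*Listing profiles near the hyperplane.* For each node $U$ and state $\sigma$, we list the profiles of all sets $S\subseteq U$ with state $\sigma$, size at most $k$ and excess at most $D\Delta$. In the unlimited variant, take $k=n$. The root's list decides the instance. By (1), each list at an inner node is obtained by shifting and filtering $O(1)$ sumsets of lists at its children.

Put $\nu=\min\{|U|,k\}$. Each such sumset lies in a box of side $O(\nu)$. For its points $x$, the value $\lambda\cdot x$ lies in a known interval of length $2D\Delta$. As $\lambda_{i^*}=1$, such a point is determined by $x_{i^*}\bmod(2D\Delta+1)$ and its other $D-1$ coordinates. The sumset can therefore be computed by one convolution of arrays of size $O(\nu^{D-1}\Delta)$, in $\tilde O(\nu^{D-1})$ time.

The nodes on one level are disjoint, so their values $\nu^{D-1}$ sum to at most $nk^{D-2}$. The total time is $\tilde O(nk^{D-2})$. Take $D=m$ for part 1 and $D=m-1$ for part 3. For part 2, solve one instance with $D=2$ per rival. ∎

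## 5 Controlling Voters on Forests

We first introduce notation used in all our encodings. One rival $h$ is *heavy*. Unless stated otherwise, the other rivals are *light*, and $\ell$ is a fixed light rival.

We write $(j;x)$ for the profile contribution of $j$ leaders and of covered rival voters described by a formal sum $x$. For example, $(1;3\ell-2h)$ means one more leader, three more covered $\ell$-voters and two fewer covered $h$-voters.

Given $\lambda$, the *weight* of a voter is $w(v)=\lambda\cdot u(v)$. When adding, a $c$-voter has weight $\lambda_c$ for each rival $c$, and a $p$-voter has weight $-\sum_c\lambda_c$. When deleting, the signs are reversed.

Certain voters of negative weight are *anchors*. Each anchor $a$ receives a *share* $y(a)$ with $0<y(a)\le-w(a)$, and we put $\rho(a)=-w(a)-y(a)$. Let $\bar w$ equal $-y$ on anchors and $w$ elsewhere, and let
$$\Phi(S)=\lambda_0|S|+\bar w(\kappa(S)).$$
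Then
$$\lambda\cdot\pi(S)+\sum_a\rho(a)=\Phi(S)+\sum_{a\notin\kappa(S)}\rho(a).\tag{2}$$

**The construction.** Let $E$ have dimension $d=m-1\ge2$.

- For adding, the anchors are $p$-voters, $\lambda_0=1$ and $\lambda_h=2$.
- For deleting, the anchors are $h$-voters, $\lambda_0=5$ and $\lambda_h=3$.

In both cases, $\lambda_c=1$ for light $c$.

A *hub* is specified by a set of anchors and a word over the rivals, its *label*. It is a voter adjacent to these anchors, and its favorite is the first letter of the label. Each further letter gives a pendant voter with that favorite, adjacent only to the hub.

Every subexpression receives a gadget with a distinguished anchor $r$, its *port*. Table 2 defines the gadgets. There, $r_1,r_2$ are the ports of the children, and all other anchors are new. In each variant there are $m-1$ types of nonzero leaves, which we assign bijectively to the unit vectors.

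**Table 2.** The gadgets. In a $c$-leaf, $c$ is light, and $c\ne\ell$ when deleting.

| Node | Hubs | Labels (adding) | Labels (deleting) |
|---|---|---|---|
| $\cup$ | $\{r,f_i\},\{f_i,r_i\}$ for $i=1,2$ | $\ell,\ \ell$ | $\ell\ell,\ \ell\ell$ |
| $+$ | $\{r,f\},\{f,r_1,r_2\}$ | $\ell,\ h$ | $\ell\ell,\ \ell$ |
| zero leaf | $\{r,g\},\{g\}$ | $h,\ \ell$ | $\ell\ell,\ \ell\ell\ell$ |
| $c$-leaf | $\{r,g\},\{g\}$ | $\ell c,\ \ell$ | $\ell c,\ \ell\ell\ell$ |
| long leaf | $\{r,f\},\{f,g\},\{g\}$ | $\ell,\ h,\ \ell$ | $\ell\ell,\ \ell,\ \ell\ell\ell$ |
| short leaf | $\{r\}$ | not used | $\ell h$ |

The resulting graph is a tree of maximum degree at most three, so $b\le4$. Ports have share $1$, and anchors named $g$ have share $2$. Anchors named $f$ or $f_i$ have share $1$ when adding and $2$ when deleting. Since all anchors have weight at most $-3$, we have $\rho>0$. Table 2 shows that
$$\Phi(\{x\})=0\quad\text{for every hub }x.\tag{3}$$

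An *exact cover* is a set of hubs that covers each anchor exactly once.

**Lemma 4.** *The right-hand side of (2) is nonnegative, and it vanishes precisely for exact covers.*

*Proof.* Let $S_0$ be the set of hubs in $S$. Bundles of distinct hubs intersect only in anchors, where $\bar w<0$. By (3), $\Phi(S_0)\ge0$, with equality exactly when $S_0$ covers no anchor twice. As $\rho>0$, it remains to show that $S\ne S_0$ implies $\Phi(S)>\Phi(S_0)$.

When deleting, $\bar w$ is negative everywhere. The bundle of a port has $\bar w\ge-1-3$. The bundle of any other anchor has $\bar w\ge-2-2$, and that of a pendant voter has $\bar w\ge-3-1$. Since $\lambda_0=5$, each additional leader increases $\Phi$.

When adding, call a voter *new* if it lies in $\kappa(S)\setminus\kappa(S_0)$. Only anchors have $\bar w<0$, so the claim is clear if no anchor is new. Anchors are adjacent only to hubs, and no two hubs are adjacent. Hence a new anchor is itself a leader, and all hubs adjacent to it are new.

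Pay one unit of the share of each new anchor with its price $\lambda_0=1$. For an anchor $g$, pay the second unit with the weight of the hub $\{g\}$. Every anchor is also adjacent to a hub with at least two anchors. So at least one new hub has not been used for payment, and the increase is strict. ∎

The *value* of a set of hubs is $(j;x)$, where $j$ is their number and $x$ is the sum of the letters in their labels. A set of hubs in the gadget of a subexpression is *on* if it covers each anchor of that gadget exactly once. It is *off* if it misses the port and covers each other anchor exactly once.

Put $o=(0;h-\ell)$ when adding and $o=(0;-\ell)$ when deleting. Define the columns of $M$ by the leaf types as follows.

| | $c$-leaf | long leaf | short leaf |
|---|---|---|---|
| adding | $(0;\ell+c-h)$ | $(1;3\ell-2h)$ | not used |
| deleting | $(0;c-\ell)$ | $(1;5\ell)$ | $(1;2\ell+h)$ |

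In each variant, these $m-1$ columns are linearly independent and orthogonal to $\lambda$.

**Lemma 5.** *The gadget of each subexpression $E'$ has a unique off set. The values of its on sets, minus the value of its off set, are exactly the vectors $o+Ma$ with $a\in\operatorname{val}(E')$.*

*Proof.* We use induction. At a leaf, the unique on set consists of the first and, if present, the third hub listed in Table 2. The unique off set consists of the second hub, if present. Their difference is $o$ for a zero leaf, and $o$ plus the stated column otherwise.

At a union node, an off set must contain both hubs $\{f_i,r_i\}$, so both children are off. An on set replaces exactly one hub $\{f_i,r_i\}$ by $\{r,f_i\}$, which has the same label. Child $i$ is then on and the other child is off.

At a sum node, an off set contains $\{f,r_1,r_2\}$, and both children are off. An on set contains $\{r,f\}$ instead, and both children are on. This exchange of hubs changes the value by $-o$. The total difference is
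$$-o+(o+Ma_1)+(o+Ma_2)=o+M(a_1+a_2),$$
where $a_1$ and $a_2$ range independently over the sets described by the children. ∎

*Proof of Theorem 2.* The exact covers are the on sets of the whole gadget, and they exist by Lemma 5. By Lemma 4, they are the minimizers of $\lambda\cdot\pi$. The profile of an exact cover is its value plus the fixed contribution of all anchors. Thus Lemma 5 gives (E2) for a suitable $z$. We have checked (E1), and (E3) holds since $5>3$. Lemma 1 and Proposition 1, with $d=m-1$, prove the theorem. ∎

## 6 Controlling Voters on Paths

On a path we encode flat expressions. Each union becomes a chain with an odd number of anchors. An optimal solution covers all but one of them in pairs, and the position of the remaining anchor selects a vector.

*Proof of Theorem 3.* The anchors are the $p$-voters on the path. Put $\lambda_h=6$, and $\lambda_c=4$ for light $c$. With a budget, let $\lambda_0=1$ and $d=m-1$. Without one, let $d=m-2$. There is then no counting coordinate, and we read $\lambda_0$ as $0$.

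*The construction.* A *chain* alternates between anchors and *links*, which are words of rival voters. Each anchor has a *level*, and its share is its level plus $\lambda_0$. We display anchors by their levels and put links in brackets. There are $d$ types of *blocks*:
$$\begin{aligned}
&6\,[\ell\ell c]\,6\,[\ell\ell\ell]\,6&&\text{for each light }c\ne\ell,\\
&6\,[hh]\,6\,[\ell\ell\ell]\,6,\\
&6\,[\ell\ell]\,2\,[h]\,3\,[\ell\ell]\,5\,[h\ell]\,5\,[\ell\ell]\,3\,[h]\,2\,[\ell\ell]\,6\,[\ell\ell\ell]\,6&&\text{only with a budget.}
\end{aligned}$$

Covering a link together with its two anchors takes one leader if the link has one letter, and two leaders otherwise. Counting leaders and rival voters, the odd-numbered links of a block minus its even-numbered links give
$$(0;c-\ell),\qquad(0;2h-3\ell),\qquad(2;4\ell-3h),$$
respectively. These vectors are the columns of $M$. They are linearly independent and orthogonal to $\lambda$. Each block has an even number of links, so reversing it negates its vector.

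For $a\in\mathbb Z^d$, the *segment* of $a$ is
$$8\,[\ell\ell\ell]\,4\,[h\ell]\,6\ \cdots\ 6\,[h\ell]\,4\,[\ell\ell\ell]\,8.$$
Its middle consists of $|a_i|$ blocks of type $i$ for each $i$, reversed if $a_i<0$. Consecutive blocks share an anchor, and for $a=0$ the middle is one anchor of level $6$. The segment has an even number of links, and its odd links minus its even links give $Ma$.

For each union $a^1\cup\dots\cup a^q$ in the flat expression $E$, join the segments of $a^2-a^1,\dots,a^q-a^{q-1}$ into a chain by identifying their end anchors. The $q$ anchors of level $8$ are its *stations*. For $q=1$, the chain is one station. Arrange all chains on a path, with four $\ell$-voters between consecutive chains and at both ends. All shares are at most $9$ and $\sum_c\lambda_c\ge10$, so $\rho>0$.

*Decomposing a solution.* A *piece* is an interval of three, four or five voters, or the pair of voters at either end of the path. A piece $Q$ is charged $\lceil|Q|/3\rceil$ leaders.

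Given $S$, consider a maximal interval of $\kappa(S)$, of length $L$. It contains at least $\lceil L/3\rceil$ leaders. It is either an end pair, or it can be cut into triples and at most one piece of length four or five. In both cases the total charge is $\lceil L/3\rceil$.

Thus $\kappa(S)$ has a partition $\mathcal F$ into pieces whose profile, with charges in place of leaders, satisfies $\pi(\mathcal F)\le\pi(S)$. Identity (2) holds for $\mathcal F$, with $\Phi$ replaced by the sum of the *slacks*
$$\lambda_0\lceil|Q|/3\rceil+\bar w(Q),\qquad Q\in\mathcal F.$$
We check that every slack is nonnegative.

- A piece with no anchor has positive slack.
- A piece with one anchor has at least two rival voters, of total weight at least $8$. Its slack is nonnegative, and it is zero only for a triple consisting of a station and two $\ell$-voters.
- A link with its two anchors has slack zero. For links of length at least two, this is because the two levels sum to the weight of the link. For $[h]$, which occurs only when $\lambda_0=1$, the slack is $1+6-3-4=0$.
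- Any other piece with two anchors contains a piece of the previous kind and further rival voters, so its slack is positive.
- No piece has three anchors, as this would need two consecutive one-letter links.

So the right-hand side of (2) is nonnegative. It vanishes only if $\mathcal F$ consists of link pieces and station triples, and covers all anchors.

*The minimizers.* Number the anchors of a chain $0,\dots,2j$. All stations have even numbers. Hence each of the $j$ odd anchors shares a link piece with an even anchor, and exactly one station is covered by a triple. This forces the odd links before that station and the even links after it.

Conversely, every choice of one station per chain is realized by a set of leaders of the charged size. Take the middle voter of each triple, the two middle voters of each piece of length four, and the second and fourth voters of each piece of length five. Since $\pi(\mathcal F)\le\pi(S)$ and $\lambda$ is positive in every profile coordinate, these choices give exactly the minimizing profiles.

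Moving the chosen station from the $i$th to the $(i+1)$st switches one segment from its even links to its odd links. This changes the profile by $M(a^{i+1}-a^i)$. The chain therefore contributes a fixed vector plus $Ma^i$, which proves (E2). Lemma 1 and Proposition 1 complete the proof. ∎

An approximation algorithm must find some solution whenever one exists. As in [14], hardness of the unlimited variant therefore gives inapproximability. The construction in [14] uses three candidates and asymmetric bundles of size up to five, whereas ours uses many candidates and a path.

**Corollary 1.** *Unless P = NP, the minimization version of C-Cons-Add with an unbounded number of candidates has no polynomial-time approximation algorithm of any ratio, even for symmetric bundles on a single path.*

For deleting voters on paths, we obtain a bound that does not match Theorem 1.

**Proposition 2.** *For symmetric bundles on disjoint paths, C-Cons-Del is W[2]-hard with respect to $m$. Under the CNF hypothesis, it cannot be decided in $O(n^{m-4-\varepsilon})$ time for any fixed $m\ge6$ and $\varepsilon>0$.*

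*Proof.* Reserve a rival $c^*$ besides $h$, leaving $m-3$ light rivals. Put $\lambda_0=12$, $\lambda_h=6$, $\lambda_{c^*}=1$, and $\lambda_c=2$ for light $c$. Let $M$ have the $m-4$ columns $(0;c-\ell)$ for light $c\ne\ell$. Then (E1) and (E3) hold.

Build chains from segments as before, now as separate components with $h$-voters as anchors. Each link is a single voter. The segment of $a$ begins and ends with a link $[c^*]$. In between, for each light $c\ne\ell$, it has $|a_c|$ pairs of links. These are $[\ell],[c]$ if $a_c>0$ and $[c],[\ell]$ if $a_c<0$. Its odd links minus its even links again give $Ma$. The end anchors of segments are stations and have share $6$. All other anchors have share $5$.

Every link voter $x$ has $\Phi(\{x\})=0$, and $\bar w$ is negative everywhere. Adding an anchor as a leader increases $\Phi$ by at least $12-6-4>0$. Also, $\rho$ is $0$ at stations and $1$ at other anchors. By (2), the minimizers are the sets of link voters with disjoint bundles that cover all anchors other than stations.

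By the same parity argument, such a set leaves exactly one station per chain uncovered, and it is determined by these stations. This gives (E2) as before. Apply Lemma 1 and Proposition 1 with $d=m-4$. ∎

## 7 Conclusion

For bounded bundle size and treewidth, destructive control takes near-linear time per candidate. Constructive control with $m\ge3$ candidates has exponent exactly $m-1$ under the formula hypothesis, already for bundles of size at most four. This quantifies the gap between the two goals observed in [14].

Three questions remain. First, for deleting voters with symmetric bundles of size three, our bounds leave the exponent between $m-4$ and $m-1$. Second, we do not know whether the bounds for paths follow from the formula hypothesis alone. Third, our lower bounds do not show that the running time $\tilde O(nk^{m-2})$ is optimal when $k$ is much smaller than $n$.

## Appendix: Proof of Proposition 1

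**A general translation.** Let $x_1,\dots,x_q$ range over a finite set $\Omega\subseteq\mathbb N^j$. Let $\Psi$ be a formula built with binary $\wedge$ and $\vee$ from $R$ occurrences of atoms "$x_i\in Y$", where $\emptyset\ne Y\subseteq\Omega$. Define
$$\varphi(x)=(1,\ x,\ \|x\|_2^2)\in\mathbb N^{j+2}.$$
Let $\theta$ be $R$ times the coordinatewise maximum of $\varphi$ on $\Omega$. We use $q$ groups of $j+2$ coordinates, one for each variable, and build an expression $E$ as follows.

1. Replace $\wedge$ by $+$ and $\vee$ by $\cup$.
2. Replace each atom "$x_i\in Y$" by the union of the vectors $\varphi(x)$ with $x\in Y$, placed in group $i$.
3. For each $i$, add to the whole expression a *checker*. This is the union of the vectors $\theta-r\varphi(x)$ with $x\in\Omega$ and $0\le r\le R$, placed in group $i$.

Let $\tau=(\theta,\dots,\theta)$. All vectors used are nonnegative, and every element of $\operatorname{val}(E)$ is at most $2\tau$. If $\Psi$ is a conjunction of disjunctions, then $E$ is flat.

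We claim that $\tau\in\operatorname{val}(E)$ if and only if $\Psi$ is satisfiable. A *proof tree* of $\Psi$ contains the root, both children of each of its $\wedge$-nodes, and one child of each of its $\vee$-nodes. An element of $\operatorname{val}(E)$ arises from a proof tree, a value in $Y$ for each of its atoms, and a pair $(x,r)$ for each checker.

Given a satisfying assignment, choose a proof tree whose atoms are true, and use the assigned values throughout. In checker $i$, let $r$ be the number of atoms on $x_i$ in the proof tree. The sum is $\tau$.

Conversely, suppose that the sum is $\tau$. Let checker $i$ use $(x,r)$, and let $v_1,\dots,v_{r'}$ be the values chosen at the atoms on $x_i$. Then $\sum_e\varphi(v_e)=r\varphi(x)$. The first coordinate gives $r'=r$, and the others give
$$\sum_e\|v_e-x\|_2^2=r\|x\|_2^2-2r\|x\|_2^2+r\|x\|_2^2=0.$$
So every $v_e$ equals $x$. The checkers' values thus satisfy every atom of the proof tree, and hence $\Psi$. This proves the claim.

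**Parameterized hardness.** Consider a Boolean formula with variables $z_1,\dots,z_N$, where $N\ge2$, and a required weight $1\le q\le N$. Push all negations to the variables, and take $\Omega=\{1,\dots,N\}$. Replace $z_e$ by $\bigvee_i(x_i=e)$ and $\neg z_e$ by $\bigwedge_i(x_i\ne e)$. To make the $x_i$ distinct, conjoin $(x_i\ne e)\vee(x_{i'}\ne e)$ for all $e$ and $i<i'$.

The result is satisfiable exactly when the original formula has a satisfying assignment of weight $q$. The translation gives an expression of polynomial size and dimension $3q$, which proves W[SAT]-hardness.

A family $\mathcal Y$ of nonempty subsets of $\{1,\dots,N\}$ has a hitting set of size at most $q$ exactly when $\bigwedge_{Y\in\mathcal Y}\bigvee_i(x_i\in Y)$ is satisfiable. This gives a flat expression of polynomial size and dimension $3q$, which proves NP-hardness and W[2]-hardness.

**The running-time bound.** Fix $d\ge2$, and assume without loss of generality that $\varepsilon<1$. Choose a constant $q$, divisible by $d$, such that
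$$\Big(1-\frac\varepsilon d\Big)\Big(1+\frac{d+2}q\Big)<1.\tag{4}$$

Take a formula of size $s$ with $N$ variables, and push its negations to the variables. After adding fewer than $q^2$ variables, we have $N=q^2L$ for an integer $L$. Split the variables into $q$ groups of $qL$ variables. Identify the assignments to one group with $\Omega=\{0,\dots,2^L-1\}^q$. Each literal is then an atom. The translation uses $O(s\,2^{N/q})$ vectors, which for now we write in binary.

Pack $q/d$ groups of coordinates into each of $d$ new coordinates, using mixed-radix notation with base $2\tau_e+1$ for old coordinate $e$. This map is linear, preserves nonnegativity, and is injective on the integer vectors between $0$ and $2\tau$. Applying it to all vectors and to $\tau$ therefore preserves the answer. It also preserves flatness.

The product of the bases in one group is at most $s^{O(1)}2^{(q+2)L}$. Each packed entry is therefore at most $s^{O(1)}2^{(1+2/q)N/d}$. Expanding the packed vectors into unit vectors gives an expression of dimension $d$ and size at most
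$$s^{O(1)}\,2^{(1+(d+2)/q)N/d}.$$
It can be constructed in time near-linear in this bound. By (4), an $O(|E|^{d-\varepsilon})$-time algorithm then decides satisfiability in $2^{(1-\delta)N}s^{O(1)}$ time for some $\delta>0$. For a CNF formula the expression is flat, which proves the last assertion. ∎
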